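\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,enumerate,hyperref}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}
\title{On splitting operators\\ that are proximal mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
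\maketitle

\begin{abstract}
\noindent
Splitting methods minimize a sum of two convex functions by using the
proximal mappings of the summands separately. The best known of them
iterates the Douglas--Rachford operator which, as Eckstein and later
Bauschke, Schaad and Wang showed, need not be a proximal mapping itself.
We ask whether some other splitting operator always is one.

The answer depends on the step sizes. In every Hilbert space, we construct a
splitting operator that is a proximal mapping for all pairs of convex
functions and whose fixed points are exactly the primal--dual solutions. It
is evaluated exactly from proximal points and their function values, and
the number of these is bounded on bounded sets. At a point with residual
$\rho$, the step sizes and their reciprocals are at least of order
$\rho^{2+\varepsilon}$. Conversely, no deterministic method with such a bound
on its cost that represents solutions affinely can be proximal if its step
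sizes stay away from $0$ and $+\infty$, even in the plane. In dimension
three or more, the exponent $2$ is sharp.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{equation}
\text{$X$ is a real Hilbert space,}
\end{equation}
with inner product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$. We write
$\Gamma_0(X)$ for the proper lower semicontinuous convex functions on $X$.
A \emph{proximal mapping} is an operator of the form
$\Prox_f=(\Id+\partial f)^{-1}$ with $f\in\Gamma_0(X)$. Given $f$ and $g$ in
$\Gamma_0(X)$, we wish to
\begin{equation}\label{e:sum}
\text{minimize $f+g$}
\end{equation}
while accessing $f$ and $g$ separately. The set of \emph{primal--dual
solutions},
\begin{equation}\label{e:S}
S=\menge{(x,u)\in X\times X}{u\in\partial f(x),\ -u\in\partial g(x)},
\end{equation}
is the set of zeros of the \emph{residual}
\begin{equation}\label{e:rho}
\rho(x,u)=\sqrt{\|\Prox_f(x+u)-x\|^2+\|\Prox_g(x-u)-x\|^2}.
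\end{equation}
The classical approach to \eqref{e:sum}, due to Lions and Mercier \cite{LM},
is to iterate the \emph{Douglas--Rachford operator}
\begin{equation}\label{e:DR}
\Id-\Prox_f+\Prox_g(2\Prox_f-\Id).
\end{equation}
This operator is firmly nonexpansive. Were it a proximal mapping, its
iteration would be a gradient method for a smooth convex function, and
G\"uler's estimates and acceleration \cite{G91,G92} would apply. However,
Eckstein \cite{Eck} found that it need not be one, and Bauschke, Schaad and
Wang \cite{BSW} proved that this failure is generic for symmetric linear
relations; see also \cite[Section~3.3]{Comb} and \cite{Xue}. These results
leave open whether the defect belongs to formula \eqref{e:DR} or to
splitting as such.

Each of the known substitutes gives something up. The average
$(\Prox_f+\Prox_g)/2$ is a proximal mapping \cite{Moreau}, but in general it
solves a different problem. The Douglas--Rachford envelope of Patrinos,
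Stella and Bemporad \cite{PSB} and the envelopes of Giselsson and F\"alt
\cite{GF} are exact, but their convexity is established when one of the two
operators involved is affine. The smoothed duality gaps of Nesterov
\cite{Nes} and of Tran-Dinh, Fercoq and Cevher \cite{TFC} are convex, but
they become exact only in the limit. The self-centered gap minimized by
Fercoq \cite{Fer} is exact but only weakly convex. The classification
results of Ryu \cite{Ryu} and of Malitsky and Tam \cite{MT} concern methods
that combine one evaluation of each resolvent linearly, and they do not
address proximality.

\emph{We prove that there is a splitting operator that is always a proximal
mapping and has fixed point set $S$, and we determine the price: its step
sizes must degenerate as the residual $\rho$ tends to $0$. Step sizes
between constant multiples of $\rho^{2+\varepsilon}$ and
$\rho^{-2-\varepsilon}$ suffice; when $\dim X\geq3$, those between
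$\rho^{2-\varepsilon}$ and $\rho^{-2+\varepsilon}$ do not.}

The first half turns \eqref{e:sum}, with no regularity assumption, into an
exactly equivalent smooth convex problem whose gradient is computable by
splitting. The second half holds for methods with any amount of lifting,
any bounded number of evaluations, and arbitrary nonlinear operations
(see Definition~\ref{d:method}).

Section~\ref{s:aux} fixes the model of computation and develops the two
constructions that we need. The main results are stated and proved in
Section~\ref{s:main}. For standard facts and notation from convex analysis
we rely on \cite{BC}.

\section{Auxiliary results}\label{s:aux}

\subsection{Proximal mappings and splitting methods}

\begin{fact}[Moreau \cite{Moreau}]\label{f:Moreau}
An operator $T$ on a real Hilbert space is a proximal mapping if and only if
$\Id-T=\nabla h$ for a convex function $h$ with nonexpansive gradient. In
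this case, $T$ and $\Id-T$ are firmly nonexpansive.
\end{fact}

A \emph{call} to $f$ at $w\in X$ with \emph{step size} $\gamma>0$ returns the
\emph{answer} $(p,f(p))$, where $p=\Prox_{\gamma f}w$.

\begin{definition}\label{d:method}
A \emph{splitting method} on $X$ consists of a real Hilbert space $Z$, an
affine map $E\colon X\times X\to Z$, and a deterministic procedure, all
independent of $(f,g)$. Given $z\in Z$, the procedure makes finitely many
calls to $f$ and $g$ and returns $T_{f,g}z\in Z$ and $\Pi_{f,g}z\in X$. The
calls, their step sizes, and the output are arbitrary functions of $z$ and of
the earlier answers. For pairs $(f,g)$ with $S\neq\varnothing$, we require:
\begin{enumerate}[(S1)]
\item $E(S)\subseteq\Fix T_{f,g}$.
\item If $z\in\Fix T_{f,g}$, then $\Pi_{f,g}z$ minimizes $f+g$.
\item On each bounded subset of $Z$, the number of calls is bounded
independently of $(f,g)$.
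\end{enumerate}
The method is \emph{proximal} if $T_{f,g}$ is a proximal mapping for all
such pairs.
\end{definition}

\begin{example}\label{ex:frugal}
The operator \eqref{e:DR} fits this definition with $Z=X$, $E(x,u)=x+u$ and
$\Pi_{f,g}=\Prox_f$. More generally, suppose as in \cite{MT,Ryu} that the
procedure consists of fixed linear operations and one evaluation each of
$\Prox_{\alpha f}$ and $\Prox_{\beta g}$. If (S2) holds and
$\Fix T_{f,g}\neq\varnothing$ whenever $S\neq\varnothing$, then (S1) is
automatic. Indeed, given $(x,u)$, take a fixed point $z$ for
$f=\|\cdot-x\|^2+\scal{u}{\cdot}$ and $g=\|\cdot-x\|^2-\scal{u}{\cdot}$.
If an evaluation returned $p\neq x$, then adding $\|\cdot-p\|^2$ to that
function would move the minimizer without changing the run, contrary to
(S2). So the evaluations take place at $x+\alpha u$ and $x-\beta u$, both
return $x$, and the output is $z$. These are linear conditions on $(z,x,u)$,
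and they make $z$ a fixed point for every pair with $(x,u)\in S$. A linear
selection of $z$ gives $E$.
\end{example}

\subsection{Smoothed duality gaps}\label{s:gap}

In this subsection and the next, $H$ is a real Hilbert space,
$F\in\Gamma_0(H)$, $V$ is a closed linear subspace of $H$, and
$W=V\times V^\perp$. For $z=(x,u)\in W$, set
\begin{equation}\label{e:general}
\rho(z)=\|\Prox_F(x+u)-x\|,\qquad
S=\menge{(x,u)\in W}{u\in\partial F(x)}=\rho^{-1}(0).
\end{equation}
We will recover \eqref{e:S} and \eqref{e:rho} in a product space. Define the
duality gap on $H\times H$ by $\Phi(y,v)=F(y)+F^*(v)$. Then
$\Phi(y,v)\geq\scal{y}{v}$, and $\Phi$ vanishes on $S$. The \emph{error} of
$z\in W$ is
\begin{equation}\label{e:delta}
\delta(z)=\inf_{\zeta\in H\times H}\max\{\|\zeta-z\|,\Phi(\zeta)\}.
\end{equation}
It is finite, and $\delta(z)\leq\|z-\bar z\|$ for every $\bar z\in S$. For
$\gamma>0$, define $Q_\gamma\colon W\to\RR$ by
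\begin{equation}\label{e:Q}
Q_\gamma(z)=\min_{\zeta\in H\times H}
\big(\gamma\Phi(\zeta)+\tfrac12\|\zeta-z\|^2\big)-\gamma^2 .
\end{equation}
Apart from the scaling and the term $-\gamma^2$, this is a smoothed gap of
the kind used in \cite{Nes,TFC}. The minimum is attained at
$p_\gamma=\Prox_{\gamma\Phi}z$, and $Q_\gamma$ is convex with nonexpansive
gradient $\nabla Q_\gamma(z)=P_W(z-p_\gamma)$, where $P_W$ is the projector
onto $W$. Moreover, with $r=\Prox_{F/\gamma}(u/\gamma)$, Moreau's
decomposition gives
\begin{equation}\label{e:twocalls}
p_\gamma=(\Prox_{\gamma F}x,\,u-\gamma r)
\quad\text{and}\quad
F^*(u-\gamma r)=\scal{u-\gamma r}{r}-F(r).
\end{equation}
Hence two calls to $F$, with step sizes $\gamma$ and $1/\gamma$, yield
$Q_\gamma(z)$ and $\nabla Q_\gamma(z)$.

\begin{lemma}\label{l:Q}
Let $z\in W$, and write $M=1+\|z\|$, $\rho=\rho(z)$, $\delta=\delta(z)$. Then
$\gamma\mapsto Q_\gamma(z)$ is concave, and the following hold for
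$0<\gamma\leq1/4$ and $0<\lambda<1$.
\begin{enumerate}[\rm(i)]
\item $Q_{\lambda\gamma}(z)\geq\lambda Q_\gamma(z)
+\tfrac12\lambda(1-\lambda)\|\nabla Q_\gamma(z)\|^2$.
\item If $\gamma\geq M\rho$, then $Q_\gamma(z)\leq0$. If
$\gamma<\rho^2/(2M^2)$, then $Q_\gamma(z)>0$.
\item $Q_\gamma(z)\leq\delta^2$. If $\gamma\leq\delta/(8M)$, then
$Q_\gamma(z)\geq\tfrac78\gamma\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Concavity holds because \eqref{e:Q} is an infimum of concave functions of
$\gamma$.

(i): The function minimized in \eqref{e:Q} is $1$-strongly convex. Thus, for
every $\zeta$,
\begin{align*}
\lambda\gamma\Phi(\zeta)+\tfrac12\|\zeta-z\|^2
&\geq\lambda\big(Q_\gamma(z)+\gamma^2\big)
+\tfrac{\lambda}2\|\zeta-p_\gamma\|^2+\tfrac{1-\lambda}2\|\zeta-z\|^2\\
&\geq\lambda Q_\gamma(z)+\lambda^2\gamma^2
+\tfrac12\lambda(1-\lambda)\|z-p_\gamma\|^2 .
\end{align*}
Now use $\|\nabla Q_\gamma(z)\|\leq\|z-p_\gamma\|$.

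(ii): Write $z=(x,u)$, $d=\Prox_F(x+u)-x$ and $(\bar y,\bar v)=(x+d,u-d)$.
Then $\|d\|=\rho$ and $\bar v\in\partial F(\bar y)$. Since $x\perp u$, we have
$\Phi(\bar y,\bar v)=\scal{\bar y}{\bar v}
=\scal{d}{u-x}-\rho^2\leq\rho\|z\|$. Therefore
$Q_\gamma(z)\leq\gamma\rho\|z\|+\rho^2-\gamma^2$, which is nonpositive when
$\gamma\geq M\rho$. Next, the Fenchel--Young inequality shows that
$(y,v)\mapsto\scal{y}{\bar v}+\scal{\bar y}{v}-\scal{\bar y}{\bar v}$ is an
affine minorant of $\Phi$. Its value at $z$ is $\rho^2$, and its gradient has
squared norm at most $2\|z\|^2+4\rho^2$. Substituting it for $\Phi$ in
\eqref{e:Q} gives
\[
Q_\gamma(z)\geq\gamma\rho^2-\gamma^2\big(\|z\|^2+2\rho^2+1\big)
\geq\gamma\big(\tfrac12\rho^2-\gamma M^2\big).
\]

(iii): By \eqref{e:delta},
$Q_\gamma(z)\leq\gamma\delta+\tfrac12\delta^2-\gamma^2\leq\delta^2$. Now
assume that $\gamma\leq\delta/(8M)$, take any $\zeta$, and set
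$t=\|\zeta-z\|$. We claim that
$\gamma\Phi(\zeta)+\tfrac12t^2\geq\gamma\delta$. This is clear if
$\Phi(\zeta)\geq\delta$. Otherwise $t\geq\delta\geq8\gamma M$. From
$\Phi(y,v)\geq\scal yv$ and $x\perp u$ we get
$\Phi(\zeta)\geq-Mt-\tfrac12t^2$, and so
$\gamma\Phi(\zeta)+\tfrac12t^2\geq\tfrac38t^2-\gamma Mt
\geq\tfrac14t^2\geq\gamma\delta$. Finally, $\gamma^2\leq\gamma\delta/8$.
\end{proof}

\subsection{An exact smooth convex gap}\label{s:exact}

By Lemma~\ref{l:Q}(ii), the functions $Q_\gamma$ together characterize $S$.
Their supremum is essentially the squared distance from $(z,0)$ to the
epigraph of $\Phi$, but evaluating it requires an exact search over
$\gamma$. We avoid this search by using a very sparse sequence of step
sizes, and a smooth maximum that locally involves only two terms. The
latter idea goes back to Kuiper's smooth norm on $c_0$ (see \cite{BF}).

Fix $\varepsilon\in\left]0,1/2\right]$ and set, for $j\in\NN=\{0,1,\ldots\}$,
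\begin{equation}
\gamma_0=8^{-1/(2\varepsilon^2)},\qquad
\gamma_{j+1}=\gamma_j^{1+\varepsilon},\qquad
\kappa_j=\gamma_j^{2\varepsilon},\qquad
a_j=\kappa_jQ_{\gamma_j}.
\end{equation}
With $\lambda_j=\gamma_{j+1}/\gamma_j=\gamma_j^\varepsilon$, the inequality
$2\varepsilon^2\leq\varepsilon$ gives
\begin{equation}\label{e:par}
\gamma_j\leq\kappa_j\leq\tfrac1{64},\qquad
\lambda_j\leq\kappa_{j+1}/\kappa_j\leq\tfrac18,\qquad
\kappa_j^2\leq\lambda_j\kappa_{j+1}.
\end{equation}
Writing $t_+=\max\{t,0\}$, define $h\colon W\to\RR$ by
\begin{equation}\label{e:h}
h(z)=\min\Big\{t\geq0~\Big|~\sum_{j\in\NN}\big(a_j(z)-t\big)_+^2\leq t^2\Big\}.
\end{equation}

\begin{proposition}\label{p:h}
The function $h$ is convex and Fr\'echet differentiable, $\nabla h$ is
$10$-Lipschitz, and the set of zeros of $\nabla h$ is $S$. Moreover,
\begin{equation}\label{e:bound}
(\forall z\in W)\quad
\min\Big\{\gamma_0,\frac{\delta(z)}{8(1+\|z\|)}\Big\}^{2+4\varepsilon}
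\leq h(z)\leq\delta(z)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Set $A=\sup_j(a_j)_+$. Then $A\leq\delta^2$ by Lemma~\ref{l:Q}(iii). The
feasible $t$ in \eqref{e:h} form a closed half-line that contains $A(z)$ and
no number below $A(z)/2$. Hence $h$ is well defined and
\begin{equation}\label{e:A}
A/2\leq h\leq A\leq\delta^2 .
\end{equation}
The epigraph of $h$ is a sublevel set of the convex function
$(z,t)\mapsto\|((a_j(z)-t)_+)_{j}\|_{\ell^2}-t$, so $h$ is convex.

To complete the proof of \eqref{e:bound}, let $\theta$ be the minimum that
appears there; we may assume $\theta>0$. The first index $j$ with
$\gamma_j\leq\theta$ satisfies $\gamma_j\geq\theta^{1+\varepsilon}$. By
Lemma~\ref{l:Q}(iii),
\[
h(z)\geq\tfrac7{16}\gamma_j^{1+2\varepsilon}\delta(z)
\geq\theta^{(1+\varepsilon)(1+2\varepsilon)+1}\geq\theta^{2+4\varepsilon}.
\]

We next describe $h$ near a point $z\notin S$. By Lemma~\ref{l:Q}(ii), there
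is a first index $k=k(z)$ with $a_k(z)>0$. Wherever $a_k>0$,
Lemma~\ref{l:Q}(i) and \eqref{e:par} yield
\begin{equation}\label{e:grad}
(\forall j\geq k)\quad a_j>0
\quad\text{and}\quad
\|\nabla a_j\|^2\leq\tfrac{16}7a_{j+1}\leq\tfrac{16}7A .
\end{equation}
If $j\geq k+2$, then $\gamma_{k+1}$ is a convex combination of $\gamma_k$ and
$\gamma_j$ in which $\gamma_j$ has weight at least $7/8$. Wherever $a_k>0$,
concavity thus gives $Q_{\gamma_{k+1}}\geq\tfrac78Q_{\gamma_j}$, and so
$a_j\leq a_{k+1}/7$. For the finitely many $j<k$, continuity gives
$a_j<a_k/2$ near $z$. In view of \eqref{e:A}, only the terms $k$ and $k+1$
matter in \eqref{e:h} on a neighborhood of $z$. Set $\ell=\ln(a_{k+1}/a_k)$.
Solving for $t$, we find on that neighborhood
\begin{equation}\label{e:formula}
h=\begin{cases}
a_k+a_{k+1}-\sqrt{2a_ka_{k+1}},&\text{if $|\ell|\leq\ln2$;}\\
\tfrac12\max\{a_k,a_{k+1}\},&\text{otherwise.}
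\end{cases}
\end{equation}
This is a $C^1$ function of $(a_k,a_{k+1})$, and
\begin{equation}\label{e:gradh}
\nabla h=\nu(\ell)\nabla a_k+\nu(-\ell)\nabla a_{k+1},
\end{equation}
where $\nu(s)$ is the projection of $1-e^{s/2}/\sqrt2$ onto $[0,1/2]$. Note
that $\nu$ is $\tfrac12$-Lipschitz, that it is locally constant outside
$[-\ln2,\ln2]$, and that $\nu(s)+\nu(-s)>0$.

By the mean value inequality, $\nabla h$ is $10$-Lipschitz provided that it
exists everywhere and that, for every $z\in W$,
\begin{equation}\label{e:lip}
\limsup_{\tilde z\to z}
\frac{\|\nabla h(\tilde z)-\nabla h(z)\|}{\|\tilde z-z\|}\leq10 .
\end{equation}
Suppose first that $z\notin S$. The variation of the two gradients in
\eqref{e:gradh} contributes at most $1/64$ to the limit superior. The
variation of the two weights contributes nothing if $|\ell(z)|>\ln2$.
Otherwise $a_k$ and $a_{k+1}$ are both at least $A/2$ at $z$. With
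$b=\|\nabla a_k(z)\|+\|\nabla a_{k+1}(z)\|$, we then have
$\|\nabla\ell(z)\|\leq2b/A(z)$, and the contribution is at most
$b^2/A(z)\leq64/7$ by \eqref{e:grad}. This proves \eqref{e:lip} outside $S$.
If $z\in S$, then $0\leq h(\tilde z)\leq A(\tilde z)\leq\|\tilde z-z\|^2$ by
\eqref{e:A}, so $h$ is Fr\'echet differentiable at $z$ with $\nabla h(z)=0$.
For $\tilde z\notin S$, \eqref{e:grad} and \eqref{e:gradh} give
$\|\nabla h(\tilde z)\|\leq2\sqrt{A(\tilde z)}\leq2\|\tilde z-z\|$. Thus
\eqref{e:lip} holds on $S$ too.

It remains to exclude that $\nabla h(z)=0$ at some $z\notin S$. For
$j\in\{k,k+1\}$, set
$\xi_j=(z-p_{\gamma_j})/\gamma_j\in\partial\Phi(p_{\gamma_j})$. Then
\[
0<Q_{\gamma_j}(z)/\gamma_j
=\scal{\xi_j}{z}-\Phi^*(\xi_j)-\tfrac12\gamma_j\|\xi_j\|^2-\gamma_j,
\]
so $\Phi^*(\xi_j)<\scal{\xi_j}z$. If $\nabla h(z)=0$, then by
\eqref{e:gradh} some convex combination $\xi=(v,y)$ of $\xi_k$ and
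$\xi_{k+1}$ lies in $W^\perp=V^\perp\times V$. We obtain the contradiction
$0=\scal vy\leq F^*(v)+F(y)=\Phi^*(\xi)<\scal\xi z=0$.
\end{proof}

\begin{proposition}\label{p:cost}
Let $z\in W$, set $M=1+\|z\|$, and let $m\in\NN$ be minimal with
$\gamma_0^{(1+\varepsilon)^m-2}\leq1/(2M^4)$. Then $h(z)$ and $\nabla h(z)$
can be computed from at most $5+2\lceil\log_2(m+1)\rceil$ calls to $F$, whose
step sizes $\gamma$ satisfy
\begin{equation}\label{e:steps}
\min\{\gamma,1/\gamma\}\geq
\min\big\{\gamma_0,\rho(z)^2/(2M^2)\big\}^{(1+\varepsilon)^2}.
\end{equation}
\end{proposition}

\begin{proof}
One call with step size $1$ gives $\rho=\rho(z)$. If $\rho=0$, then $h(z)=0$
and $\nabla h(z)=0$. Otherwise, let $j_0$ be the first index with
$\gamma_{j_0}<M\rho$, and let $j_1$ be the first index with
$\gamma_{j_1}<\rho^2/(2M^2)$. By Lemma~\ref{l:Q}(ii), $j_0\leq k(z)\leq j_1$.
Moreover $j_1\leq j_0+m$, because $(1+\varepsilon)^m>2$ and hence
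\[
\gamma_{j_0+m}=\gamma_{j_0}^2\,\gamma_{j_0}^{(1+\varepsilon)^m-2}
<M^2\rho^2/(2M^4).
\]
Since $a_j(z)>0$ exactly when $j\geq k(z)$, bisection finds $k=k(z)$ after
testing at most $\lceil\log_2(m+1)\rceil$ indices. Each test costs two calls
by \eqref{e:twocalls}, and four more calls suffice for \eqref{e:formula} and
\eqref{e:gradh}. The step sizes other than $1$ are $\gamma_j^{\pm1}$ with
$j\leq j_1+1$. Either $j_1=0$ or $\gamma_{j_1-1}\geq\rho^2/(2M^2)$, and
\eqref{e:steps} follows in both cases.
\end{proof}

\subsection{Polyhedral functions with a hidden scale}\label{s:hard}

The lower bound uses nested maxima, in the tradition of Nemirovski and Yudin
\cite{NY}. Here their purpose is to conceal the order of magnitude of the
distance to a solution.

We write points of $\RR^2$ as $y=(y',y'')$ and set $|y|=\max\{|y'|,|y''|\}$.
With indices read modulo $4$, let
\[
e_1=(3,1),\quad e_2=(-1,3),\quad v_1=(1,3),\quad v_2=(-3,1),\quad
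e_{i+2}=-e_i,\quad v_{i+2}=-v_i .
\]
Direct calculation shows that $|e_{i+1}-e_i|=4$, that
$|e_{i+1}'-e_i'|\geq2$, and that
\begin{equation}\label{e:ev}
\scal{v_i}{e_{i+1}-e_i}=2,\qquad
v_j'(e_j'-e_i')+v_i''(e_i''-e_j'')\geq6\quad(i\neq j).
\end{equation}
Fix an integer $D\geq1$ and a real number $\Lambda\geq1$, and set
\begin{equation}
\vartheta=10^{-5},\qquad\sigma=10^{-2},\qquad r_k=\vartheta^k,\qquad
\mu_k=r_k/\Lambda,\qquad\eta=\mu_D .
\end{equation}
A \emph{word} $\omega=(i_0,\ldots,i_{D-1})\in\{1,2,3,4\}^D$ determines the
points $c_k=\sum_{l<k}r_le_{i_l}$, for $0\leq k\leq D$, and its
\emph{endpoint} $y=c_D$. Note that $|c_l-c_k|\leq4r_k$ for $l\geq k$. Define
\begin{equation}
\varphi_k(a,s)=c_k''s+30r_k|s|+\mu_k\big(|a-c_k'|-30r_k\big),
\end{equation}
which depends only on the first $k$ letters of $\omega$. For a \emph{level}
$k\in\{0,\ldots,D-1\}$, write $v=v_{i_k}$ and define
\begin{align}
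\psi_{\omega,k}(a,s)&=\eta v'(a-y')+y''s+\sigma r_k|s-\eta v''|,\\
I_{\omega,k}&=\menge{(a,\eta v'')}{|a-y'|\leq\sigma r_k}.
\end{align}
A convex function $\chi\colon\RR^2\to\RR$ is \emph{$k$-small} if
$\chi(c_k',0)\leq30\mu_kr_k$ and all its subgradients $(\alpha,b)$ satisfy
$|\alpha|\leq\mu_k/2$ and $|b-c_k''|\leq15r_k$. The functions
$\psi_{\omega,k}$ and $\varphi_l$, for $l>k$, are $k$-small, and so is any
finite maximum of $k$-small functions. We say that $\varphi$ is
\emph{$(\omega,k)$-admissible} if
\begin{equation}\label{e:adm}
\varphi=\max\{\varphi_0,\ldots,\varphi_k,\chi\},
\end{equation}
where $\chi$ is $k$-small and $\chi\geq\psi_{\omega,k}$, with equality on
$I_{\omega,k}$.

\begin{lemma}\label{l:hide}
Let $\varphi$ be $(\omega,k)$-admissible, let $w\in\RR^2$ and
$\gamma\in[1/\Lambda,\Lambda]$, and set $\hat w=(w',w''/\gamma)$.
\begin{enumerate}[\rm(i)]
\item If $|a-c_k'|\leq15r_k$, $|s|\leq3\eta$ and $l\leq k$, then
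$\varphi_l(a,s)<\psi_{\omega,k}(a,s)$.
\item If $|\hat w-y|\leq\sigma r_k/2$, then
$p=\Prox_{\gamma\varphi}w$ satisfies
\begin{equation}\label{e:near}
p=(w'-\gamma\eta v',\eta v'')\quad\text{and}\quad
\varphi(p)=\eta v'(p'-y')+y''p''.
\end{equation}
\item If $|\hat w-y|>125r_k$, then the call at $w$ with step size $\gamma$
has the same answer for $\varphi$ as for
$\max\{\varphi_0,\ldots,\varphi_D\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Since $\eta\leq\vartheta\mu_k$ and $|a-c_l'|\leq19r_l$, we have
\[
\varphi_l(a,s)-y''s\leq102\eta r_l-11\mu_lr_l\leq-10\mu_kr_k
<-57\eta r_k\leq\psi_{\omega,k}(a,s)-y''s .
\]

(ii): Define $p$ by \eqref{e:near}. As $3\Lambda\eta\leq\sigma r_k/2$, the
point $p$ lies in $I_{\omega,k}$, and
$(w-p)/\gamma=(\eta v',\hat w''-\eta v''/\gamma)$ belongs to
$\partial\psi_{\omega,k}(p)=\{\eta v'\}\times[y''-\sigma r_k,y''+\sigma r_k]$.
By (i), $\varphi(p)=\psi_{\omega,k}(p)$. Since $\varphi\geq\psi_{\omega,k}$,
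it follows that $(w-p)/\gamma\in\partial\varphi(p)$.

(iii): Let $\varphi$ be given by \eqref{e:adm}, where now $\chi$ is any
$k$-small function. Let $p=(a,s)=\Prox_{\gamma\varphi}w$, and suppose that
$\chi(p)=\varphi(p)$. Then
\[
\varphi_k(p)\leq\chi(p)\leq
30\mu_kr_k+\tfrac12\mu_k|a-c_k'|+c_k''s+15r_k|s|,
\]
which forces $|s|\leq4\mu_k$ and $|a-c_k'|\leq120r_k$. For $l<k$ we deduce
that $|a-c_l'|\leq5r_l$ and
\[
\varphi_l(p)-\varphi_k(p)\leq136r_l\mu_k-25\mu_lr_l+30\mu_kr_k<0 .
\]
So only $\varphi_k$ and $\chi$ can be active at $p$, and the subgradient
$(\alpha,b)=(w-p)/\gamma$ satisfies $|\alpha|\leq\mu_k$ and
$|b-c_k''|\leq30r_k$. Consequently $\hat w=(a+\gamma\alpha,b+s/\gamma)$
satisfies $|\hat w-c_k|\leq121r_k$, which contradicts $|\hat w-y|>125r_k$.
Hence $\chi(p)<\varphi(p)$. Thus $\varphi$ coincides near $p$ with
$\max\{\varphi_0,\ldots,\varphi_k\}$, and these two functions give the same
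answer. The answer is therefore independent of $\chi$, and we may take
$\chi=\max\{\varphi_{k+1},\ldots,\varphi_D\}$.
\end{proof}

\section{Main results}\label{s:main}

We apply Sections~\ref{s:gap} and~\ref{s:exact} with $H=X\times X$,
$F(y_1,y_2)=f(y_1)+g(y_2)$, and $V$ the diagonal of $H$. The linear bijection
\begin{equation}
L\colon X\times X\to W\colon(x,u)\mapsto\big((x,x),(u,-u)\big)
\end{equation}
multiplies norms by $\sqrt2$ and carries \eqref{e:S} and \eqref{e:rho} to
\eqref{e:general}. For $z\in X\times X$, we abbreviate $\delta(Lz)$ by
$\delta(z)$. We begin with existence.

\begin{theorem}\label{t:yes}
Let $\varepsilon\in\left]0,1/2\right]$. There is a proximal splitting method
on $X$, with $Z=X\times X$, $E=\Id$ and $\Pi_{f,g}(x,u)=x$, such that the
following hold for all $f$ and $g$ in $\Gamma_0(X)$.
\begin{enumerate}[\rm(i)]
\item $T_{f,g}=\Id-\nabla h_{f,g}$ is a proximal mapping, where $h_{f,g}$ is
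convex, and $\Fix T_{f,g}=S$.
\item The point $T_{f,g}z$ and the value $h_{f,g}(z)$ are computed from
\[
O\big(\log(1/\varepsilon)+\log\log\log(100+\|z\|)\big)
\]
calls, with an absolute constant. If $\varepsilon=1/2$ and
$\|z\|\leq10^{100}$, then $13$ calls to each function suffice.
\item For $\|z\|\leq R$, every step size $\gamma$ used at $z$ satisfies
\[
\min\{\gamma,1/\gamma\}\geq c\min\{1,\rho(z)\}^{2+5\varepsilon},
\]
and $c\min\{1,\delta(z)\}^{2+4\varepsilon}\leq h_{f,g}(z)\leq\delta(z)^2$.
Here $c>0$ depends only on $\varepsilon$ and $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $h_{f,g}=\tfrac1{20}h\circ L$. By Proposition~\ref{p:h}, this function is
convex, and its gradient is nonexpansive and vanishes exactly on $S$. Thus
(i) follows from Fact~\ref{f:Moreau}, and (S1) and (S2) hold. A call to $F$
consists of one call to $f$ and one to $g$. In Proposition~\ref{p:cost} we
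have $M=1+\sqrt2\|z\|$ and, since $\gamma_0\leq1/64$,
\[
m\leq\big\lceil\ln\big(2+\log_{64}(2M^4)\big)/\ln(1+\varepsilon)\big\rceil .
\]
In particular, $m\leq15$ when $\varepsilon=1/2$ and $\|z\|\leq10^{100}$. This
gives (ii) and (S3). Finally, (iii) follows from \eqref{e:steps} and
\eqref{e:bound}, because $2(1+\varepsilon)^2\leq2+5\varepsilon$.
\end{proof}

The theory of proximal mappings and of smooth convex minimization now applies
to \eqref{e:sum} without modification.

\begin{corollary}\label{c:rates}
Suppose that $S\neq\varnothing$, and let $z_{n+1}=T_{f,g}z_n$, with $T_{f,g}$
as in Theorem~\ref{t:yes}. Then $(z_n)_{n\in\NN}$ converges weakly to a point
in $S$, and $\|z_{n+1}-z_n\|=O(1/n)$. If $\dim X<\infty$, then
$\sum_n\|z_{n+1}-z_n\|<\infty$. The iterates $\tilde z_n$ of the accelerated
gradient method for $h_{f,g}$ satisfy
$\delta(\tilde z_n)=O(n^{-1/(1+2\varepsilon)})$.
\end{corollary}

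\begin{proof}
The assertions about $(z_n)_{n\in\NN}$ hold for the iterates of any proximal
mapping with a fixed point; see \cite{G91} for the first two and \cite{DDDL}
for the third. For a convex function with Lipschitz gradient and a minimizer,
the accelerated gradient method has bounded iterates and objective error
$O(1/n^2)$, by the estimates in \cite[Section~4]{BT}. Since $\min h_{f,g}=0$,
Theorem~\ref{t:yes}(iii) gives the last assertion.
\end{proof}

We turn to the converse.

\begin{theorem}\label{t:no}
Suppose that $\dim X\geq2$. Set $q=1$ if $\dim X=2$, and $q=2$ otherwise. For
every proximal splitting method on $X$, there exist $C>0$ and $\rho_0>0$ with
the following property. For every $\rho\in\left]0,\rho_0\right]$, there are a
continuous convex function $f$ and the indicator function $g$ of a
hyperplane, with $S\neq\varnothing$, and a point $(x,u)$ of norm at most $6$
and residual $\rho$, such that the evaluation of $T_{f,g}$ at $E(x,u)$ uses a
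step size $\gamma$ with
\begin{equation}
\min\{\gamma,1/\gamma\}\leq C\rho^q .
\end{equation}
In particular, no splitting method whose step sizes stay in a compact subset
of $\left]0,+\infty\right[$ is proximal.
\end{theorem}

\begin{proof}
Write $X=\RR^2\times Y$, and let $g$ be the indicator function of
$\RR\times\{0\}\times Y$. Fix a unit vector $t_0\in Y$, or $t_0=0$ if
$Y=\{0\}$. By (S3), there is an integer $K\geq1$ that bounds the number of
calls at all points
\begin{equation}\label{e:state}
z(y)=E\big((y',0,\tau),(0,y'',0)\big)
\end{equation}
with $|y|\leq4$ and $\tau\in[0,1]t_0$. Use Section~\ref{s:hard} with $D=5^K$
and an arbitrary $\Lambda\geq1$, and from now on let
$\tau=\sqrt{\eta r_D}\,t_0$. Then \eqref{e:state} defines an affine map
$z(\cdot)$ on $\RR^2$. For $\varphi\colon\RR^2\to\RR$, set
\[
f_\varphi(a,s,t)=\varphi(a,s)+\tfrac12\|t\|^2 .
\]
The answer to a call to $f_\varphi$ at $(w,t)$ is determined by the answer to
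the call to $\varphi$ at $w$ with the same step size.

Let $\varphi$ be $(\omega,k)$-admissible, and let $y$ be the endpoint of
$\omega$. Since $f_\varphi$ is continuous and $f_\varphi+g$ is coercive, the
pair $(f_\varphi,g)$ has a primal--dual solution. We refer to the evaluation
of the method for this pair at $z(y)$ as an \emph{$(\omega,k)$-run}. By
Lemma~\ref{l:hide}(ii) with $w=y$ and $\gamma=1$, the residual $\rho$ of the
argument of $E$ in \eqref{e:state} satisfies
\[
\rho^2=10\eta^2+\tfrac14\|\tau\|^2
=r_D^2\Big(\frac{10}{\Lambda^2}+\frac{\|t_0\|^2}{4\Lambda}\Big).
\]
As $\Lambda$ ranges over $\left[1,+\infty\right[$, the residual ranges over
an interval $\left]0,\rho_0\right]$, and $1/\Lambda\leq4r_D^{-2}\rho^q$. It
therefore suffices to derive a contradiction from the assumption that, for
some $\Lambda$, all runs use only step sizes in $[1/\Lambda,\Lambda]$.

\emph{Step 1: every word has a level that goes unnoticed.}
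Fix a word $\omega$ with endpoint $y$. Say that a call to the first function,
at $(w,t)$ with step size $\gamma$, \emph{hits} level $k$ if
\[
\sigma r_k/2<|\hat w-y|\leq125r_k .
\]
A call hits at most one level, because $125\vartheta<\sigma/2$. If a call in
an $(\omega,k)$-run does not hit level $k$, then by Lemma~\ref{l:hide} its
answer does not depend on the choice of the admissible function. Moreover,
that answer is given by one of five rules that do not involve $k$: the rule
in Lemma~\ref{l:hide}(iii), or \eqref{e:near} with
$v\in\{v_1,v_2,v_3,v_4\}$. Hence all $(\omega,k)$-runs make the same calls up
to and including the first call that hits level $k$. If there is such a call,
we say that $k$ is \emph{exposed} for $\omega$. If there is none, then all
$(\omega,k)$-runs coincide, and so do their outputs.

The procedure is deterministic, and $g$ and $z(y)$ are fixed. Thus the first
call that hits level $k$ is determined by the sequence of fewer than $K$
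rules applied before it. There are $1+5+\cdots+5^{K-1}<D$ such sequences, and
each accounts for at most one level. So some level is not exposed for
$\omega$.

\emph{Step 2: four words with a common unexposed level.}
We claim that there are a level $k$ and words $\omega_1,\ldots,\omega_4$ with
the same first $k$ letters, such that the next letter of $\omega_i$ is $i$
and $k$ is exposed for none of them. Otherwise, every prefix of length $k<D$
can be extended by one letter so that $k$ is exposed for all words with the
extended prefix. Doing this for $k=0,\ldots,D-1$ in turn produces a word for
which all levels are exposed, contrary to Step~1.

Fix such a level and such words. They share $c_k$ and
$\varphi_0,\ldots,\varphi_k$. Write $r=r_k$, $\psi_i=\psi_{\omega_i,k}$ and
$I_i=I_{\omega_i,k}$. Let $y_i$ be the endpoint of $\omega_i$, and set
$z_i=z(y_i)$. Then
\begin{equation}\label{e:yy}
|y_j-y_i-r(e_j-e_i)|\leq8\vartheta r .
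\end{equation}

\emph{Step 3: one function that is admissible for all four words.}
Let $j\neq i$. At a point $(a,\eta v_i'')\in I_i$, we obtain from
\eqref{e:ev} and \eqref{e:yy} that
\begin{align*}
(\psi_i-\psi_j)/\eta
&=(v_i'-v_j')(a-y_i')+v_j'(y_j'-y_i')+v_i''(y_i''-y_j'')
-\sigma r|v_i''-v_j''|\\
&\geq(6-48\vartheta-12\sigma)r>0 .
\end{align*}
Therefore $\varphi=\max\{\varphi_0,\ldots,\varphi_k,\psi_1,\ldots,\psi_4\}$ is
$(\omega_i,k)$-admissible for every $i$. Set $T=T_{f_\varphi,g}$,
$\Pi=\Pi_{f_\varphi,g}$ and $\xi_i=z_i-Tz_i$.

\emph{Step 4: moving the solution without changing the run.}
Fix $i$ and $n\in\{1,2\}$. Set $d=n(y_{i+1}-y_i)$ and $\tilde y=y_i-d$. By
\eqref{e:ev} and \eqref{e:yy},
\[
\scal{v_i}d\geq r,\qquad|d|\leq9r,\qquad d'\neq0,\qquad
|\tilde y-c_k|\leq13r .
\]
It follows that the function
\[
\tilde\psi(a,s)=\eta\big(\tfrac12r-v_i'd'\big)
+\sigma\eta|a-\tilde y'|+\tilde y''s
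\]
is $k$-small. At a point $(a,\eta v_i'')\in I_i$, we have
\[
(\psi_i-\tilde\psi)/\eta
=\scal{v_i}d-\tfrac12r+v_i'(a-y_i')-\sigma|a-\tilde y'|
\geq\big(\tfrac12-13\sigma\big)r>0 .
\]
Hence both $\varphi^-=\max\{\varphi_0,\ldots,\varphi_k,\psi_i\}$ and
$\varphi^+=\max\{\varphi^-,\tilde\psi\}$ are $(\omega_i,k)$-admissible. Define
\[
\tilde f(a,s,t)=\max\big\{f_{\varphi^-}(a,s,t),\tilde\psi(a,s)\big\},
\]
so that $f_{\varphi^-}\leq\tilde f\leq f_{\varphi^+}$. Since $k$ is not
exposed for $\omega_i$, the functions $f_\varphi$, $f_{\varphi^-}$ and
$f_{\varphi^+}$ give the same answer to every call of the run at $z_i$. At
each returned point $p$ we thus have $\tilde f(p)=f_{\varphi^-}(p)$, whence
$\partial f_{\varphi^-}(p)\subseteq\partial\tilde f(p)$. So $\tilde f$ gives
that answer as well. Consequently,
\begin{equation}\label{e:same}
T_{\tilde f,g}z_i=Tz_i\quad\text{and}\quad\Pi_{\tilde f,g}z_i=\Pi z_i .
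\end{equation}
Now let $\tilde x=(\tilde y',0,\tau)$ and $\tilde u=(0,\tilde y'',0)$. By
Lemma~\ref{l:hide}(i) and $\|\tau\|^2\leq\vartheta\eta r$,
\[
f_{\varphi^-}(\tilde x)=\psi_i(\tilde y',0)+\tfrac12\|\tau\|^2
\leq\eta\big(-v_i'd'+3\sigma r+\vartheta r\big)<\tilde\psi(\tilde y',0).
\]
Thus $\tilde f$ touches its minorant $\tilde\psi$ at $\tilde x$. This has two
consequences. First, $(\tilde x,\tilde u)$ is a primal--dual solution for
$(\tilde f,g)$, so that $z(\tilde y)\in\Fix T_{\tilde f,g}$ by (S1). Second,
every minimizer of $\tilde f+g$ has first coordinate $\tilde y'$.

\emph{Step 5: the contradiction.}
If $\xi_i=0$, then \eqref{e:same} and (S2) show that the first coordinate of
$\Pi z_i$ equals $\tilde y'$ both for $n=1$ and for $n=2$. These two numbers
differ, so $\xi_i\neq0$. Now take $n=1$. Then $z_i-z(\tilde y)=z_{i+1}-z_i$,
and the firm nonexpansiveness of $\Id-T_{\tilde f,g}$ yields
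\[
\scal{\xi_i}{z_{i+1}-z_i}=\scal{\xi_i}{z_i-z(\tilde y)}\geq\|\xi_i\|^2>0 .
\]
This holds for every $i$. By Fact~\ref{f:Moreau}, $\Id-T=\nabla G$ for some
convex function $G$. Hence
$G(z_{i+1})\geq G(z_i)+\scal{\xi_i}{z_{i+1}-z_i}>G(z_i)$ for every $i$ modulo
$4$, which is absurd.
\end{proof}

\begin{remark}
When $\dim X\geq3$, Theorem~\ref{t:no} shows that the exponent
$2+5\varepsilon$ in Theorem~\ref{t:yes}(iii) cannot be replaced by any number
below $2$. When $\dim X=1$, every firmly nonexpansive operator on $X$ is a
proximal mapping, so \eqref{e:DR} is a proximal method with step size $1$.
Since $Z$ is arbitrary in Theorem~\ref{t:no}, a method with fixed step sizes
cannot be made proximal by a fixed change of inner product either.
\end{remark}

\begin{remark}
Propositions~\ref{p:h} and~\ref{p:cost} hold for all $F$ and $V$. So
Theorem~\ref{t:yes} extends to any finite sum of functions, by taking for $V$
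the diagonal of a larger product. The theorem is structural: we do not claim
that \eqref{e:h} is numerically efficient, and the accelerated rate in
Corollary~\ref{c:rates} only approaches the rate $O(1/n)$ obtained in
\cite{Nes,TFC} by changing the smoothed function at each iteration.
\end{remark}

\begin{remark}[open problems]
Our results leave these points undecided.
\begin{enumerate}
\item Is there a proximal splitting method that uses no function values, or
one whose number of calls is bounded on all of $Z$?
\item Does Theorem~\ref{t:no} remain true if $E$ is allowed to be nonlinear?
\item What is the critical exponent when $\dim X=2$? It lies in $[1,2]$.
\end{enumerate}
\end{remark}

\end{document}
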